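# UNBOUNDED OPTIMAL CONTROLS FOR THREE-DIMENSIONAL ELLIPTIC SYSTEMS WITH POLYHEDRAL STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic optimal control of constant-coefficient elliptic systems whose state must lie in a convex polyhedron. For a single equation the optimal control is known to be locally bounded. We show that a corner of the polyhedron can destroy this property. In three space dimensions, for every polyhedron with a corner in $\mathbb R^l$, $l\ge4$, and every $p>6$, there are a strongly elliptic system and a bounded target whose optimal control is not locally in $L^p$. For $l\ge11$ and a square integrable target, the equations can be taken uncoupled in a suitable orthonormal basis. The exponent is sharp: optimal controls always lie in $L^6_{loc}$, and they are locally bounded in two space dimensions and wherever the state avoids the corners. The case of two or three components in three dimensions remains open.

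*Key words and phrases.* optimal control, state constraints, elliptic systems, polygonal constraints, fourth order variational inequalities, regularity.

## 1. Introduction

The multiplier of a pointwise state constraint is a priori only a measure [3]. For a single elliptic equation with regular bounds, much more is true. The optimal state solves a fourth order obstacle problem, whose solutions lie in $H^3_{loc}\cap W^{2,\infty}_{loc}$ by the work of Frehse [6, 7] and of Caffarelli and Friedman [2]. Casas, Mateos and Vexler [4] proved that the optimal control is bounded and lies in $H^1$. These facts underlie the finite element error estimates in [1, 4].

We ask whether they survive when the constraints link the components of a vector-valued state. Let
$$\Lambda y=u\ \text{ in }\Omega,\qquad y|_{\partial\Omega}=0\tag{1.1}$$
be a second order elliptic system with constant coefficients for $y:\Omega\to\mathbb R^l$, where $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is smooth and bounded. For $\alpha>0$ and $y_d\in L^2(\Omega,\mathbb R^l)$, and with $\|\cdot\|$ the $L^2$ norm, put
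$$J(y,u)=\frac12\|y-y_d\|^2+\frac\alpha2\|u\|^2 .$$

**Problem 1.1.** *Minimize $J(y,u)$ subject to (1.1) and $y(x)\in D=\{z\in\mathbb R^l:Mz\le\psi\}$ for all $x\in\Omega$.*

Kunisch, Liang and Lu [12] established the multiplier theory and a semi-smooth Newton method for this problem. They work with $l=2$ and note that their methods extend to more components. Their Remark 3.2 states that the optimal control $u^*$ lies in every $L^p$ with $p<\infty$. The argument rests on elliptic regularity with measure data and applies when $n=2$. For $n=3$, measure data yield only $p<3$.

Our main result, Theorem 5.1, is that the scalar theory fails for $n=3$. Let $l\ge4$ and let $D$ have a corner, that is, a face of codimension two. For example, two of the components may be confined to any given polygon. For every $\kappa\in(3/2,2)$ we construct a system and a bounded target such that, near an interior point $x_0$,
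$$u^*(x)=|x-x_0|^{\kappa-2}\,U\Big(\frac{x-x_0}{|x-x_0|}\Big),\qquad U\ne0 .$$
The Slater condition does not prevent this. With a target in $L^2$, it happens even for eleven uncoupled equations $-\operatorname{div}(A_k\nabla y_k)=u_k$ linked by two linear inequalities. The systems depend on $\kappa$ and are strongly anisotropic.

Theorem 3.3 gives the matching positive results. Together they yield a dichotomy for each $D$ with $l\ge4$. If $n=2$ or $D$ has no corner, all optimal controls are locally bounded. Otherwise $L^6_{loc}$ is the best integrability valid for all systems.

The positive results adapt the difference quotients of [6] and the potential estimates of [2, 7]. Fuchs [8] used potential theory for second order systems with one half-space constraint. Homogeneous counterexamples for systems go back to De Giorgi [5], whose coefficients are discontinuous. Here the coefficients are constant, and the corner produces the singularity. We superpose plane waves so that each of two multipliers contributes a term of the feasible sign to the other constraint, at a small cost to its own. A fixed point argument then gives exact complementarity.

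Three numbers therefore govern the result: the space dimension, the number of simultaneously active constraints, and the number $l$ of components. Our examples are minimal in the first two. We do not know whether they are minimal in $l$. In particular, for the two-component systems of [12] we prove only the positive results.

## 2. Preliminaries and Problem Setting

### 2.1. Problem Setting.

Let
$$\Lambda y=-\sum A^{ij}\partial_i\partial_jy+\sum b^i\partial_iy+cy$$
with constant real $l\times l$ matrices. We assume that $\Lambda_0(\xi)=\sum A^{ij}\xi_i\xi_j$ is invertible for $\xi\neq0$, and that $\Lambda$ is an isomorphism from $W=(H^2\cap H^1_0)^l$ onto $(L^2)^l$.

The system is *strongly elliptic* if $v\cdot\Lambda_0(\xi)v>0$ for all $v,\xi\ne0$. A strongly elliptic system without lower order terms satisfies both assumptions. The system is *uncoupled* if $(\Lambda y)_k=-\operatorname{div}(A_k\nabla y_k)$ with symmetric positive definite matrices $A_k$.

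Throughout, $D$ has interior points and contains $0$. Problem 1.1 then has a unique solution $(y^*,u^*)$. We write $N_D(z)$ for the normal cone of $D$ at $z$. The only such polyhedra without a corner are $\mathbb R^l$, half-spaces and slabs.

The principal part of $\Lambda^*\Lambda$ and the inverse of its symbol are
$$\mathcal A=\Lambda_0(\partial)^T\Lambda_0(\partial),\qquad Q(\xi)=\big(\Lambda_0(\xi)^T\Lambda_0(\xi)\big)^{-1}.$$
The matrix $Q(\xi)$ is symmetric positive definite.

### 2.2. Plane Waves.

We use two classical formulas from [11]. First, $\mathcal A$ has the fundamental solution
$$\Gamma(x)=\frac1{8\pi^2}\int_{S^1}(x\cdot\xi)^2\log|x\cdot\xi|\,Q(\xi)\,d\xi\quad(n=2),\qquad
\Gamma(x)=-\frac1{16\pi^2}\int_{S^2}|x\cdot\xi|\,Q(\xi)\,d\xi\quad(n=3).$$
Let $E$ be the usual fundamental solution of $-\Delta$, and let $K=-\Delta\Gamma$. Differentiation gives $|D^2\Gamma|\le CE$ for $|x|<1/2$, and
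$$K=E\bar Q+O(1)\quad(n=2),\qquad K(x)=\frac1{8\pi^2|x|}\int_{S^2\cap x^\perp}Q\,ds\quad(n=3),\tag{2.1}$$
where $\bar Q$ is the mean of $Q$ over the unit sphere.

Second, for $\phi\in C_c^\infty(\mathbb R^3)$ let $\mathcal R\phi(\xi,s)$ be the integral of $\phi$ over the plane $x\cdot\xi=s$. Then
$$\phi(x)=-\frac1{8\pi^2}\int_{S^2}(\partial_s^2\mathcal R\phi)(\xi,x\cdot\xi)\,d\xi.\tag{2.2}$$

### 2.3. A Convexity Lemma.

From now on $\kappa\in(3/2,2)$ is fixed. Put $H(s,t)=|s+t|^\kappa+|s-t|^\kappa$ and
$$H_1(s,t)=H(2s,t),\qquad H_2(s,t)=\frac1\pi\int_0^\pi H(s\cos\varphi,t)\,d\varphi .$$
For $s^2+t^2=1$, the set $\{\varphi:|t+s\cos\varphi|<\eta\}$ has measure at most $C\sqrt\eta$. Since $2-\kappa<1/2$, the functions $|t+s\cos\varphi|^{\kappa-2}$ are uniformly integrable. Hence $H_2\in C^2(\mathbb R^2\setminus\{0\})$.

The next lemma is the convexity property behind Hanner's inequality [10].

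**Lemma 2.1.** *Let $i=1$ and $\sigma=1$, or let $i=2$ and $\sigma>0$. There are $a,b>0$ such that $H_i(s,t)-a|s|^\kappa-b|t|^\kappa$ is nonnegative, vanishes exactly where $|t|=\sigma|s|$, and has a positive second $t$-derivative at $(1,\sigma)$.*

*Proof:* For $s>0$ let $h_s(X)=H(s,X^{1/\kappa})$. With $q=sX^{-1/\kappa}$,
$$h_s'(X)=(q+1)^{\kappa-1}-\operatorname{sgn}(q-1)|q-1|^{\kappa-1}.$$
The $q$-derivative of the right side is $(\kappa-1)\big((q+1)^{\kappa-2}-|q-1|^{\kappa-2}\big)<0$. So $h_s'$ is locally absolutely continuous and increases from $0$ to $2$, with $h_s''>0$ for $X\ne s^\kappa$.

Consequently $X\mapsto H_i(1,X^{1/\kappa})$ is strictly convex, with a positive second derivative at $\sigma^\kappa$. Let $a+bX$ be its tangent there. Then $0<b<2$, and Euler's relation gives $\kappa a=\partial_sH_i(1,\sigma)>0$. The claim follows from evenness and homogeneity for $s\ne0$, and from $H_i(0,t)=2|t|^\kappa$ for $s=0$. □

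## 3. First Order Optimality Condition and Regularity

### 3.1. Optimality System.

Consider, on an open set, the relations
$$\mathcal Ay+\lambda=f,\qquad y(x)\in D,\qquad \lambda=\nu|\lambda|\ \text{ with }\ \nu(x)\in N_D(y(x))\quad|\lambda|\text{-a.e.}\tag{3.1}$$
Here $y\in H^2_{loc}$, $f\in H^{-1}_{loc}$, and $\lambda$ is an $\mathbb R^l$-valued Radon measure. Functions in $H^2$ are continuous. By mollification, the pairing of $\lambda$ with a compactly supported $H^2$ function is therefore the integral against $\lambda$.

**Lemma 3.1.** *The optimal state satisfies (3.1) in $\Omega$ with $f=\alpha^{-1}(y_d-y^*)-(\Lambda^*\Lambda-\mathcal A)y^*$.*

*Proof:* Put $\lambda=f-\mathcal Ay^*$. Let $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$, and let $d:\Omega\to D$ be smooth. The state $y^*+\eta(d-y^*)$ is feasible, so optimality gives
$$\langle\lambda,\eta(d-y^*)\rangle\le0 .$$
Take $d=z_0+\phi$, with $z_0$ interior to $D$ and $\phi$ uniformly small. This shows that $\eta\lambda$ is a finite measure. Now let $d$ run through a countable dense set of constants in $D$. Since $\eta$ is arbitrary, $\nu\in N_D(y^*)$ holds $|\lambda|$-a.e. □

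**Lemma 3.2.** *Every solution of (3.1) lies in $H^3_{loc}$.*

We defer the difference quotient argument to the Appendix.

### 3.2. Bounded Optimal Controls.

**Theorem 3.3.** *We have $y^*\in H^3_{loc}(\Omega)$, and hence $u^*\in H^1_{loc}(\Omega)\subset L^6_{loc}(\Omega)$. Moreover, $y^*$ is of class $W^{2,\infty}$ and $u^*$ is bounded near $x_0\in\Omega$ in each of the following cases:*

*(a) $n=2$;*

*(b) $y^*(x_0)$ lies on at most one facet of $D$;*

*(c) $\Lambda_0(\xi)$ is a scalar quadratic form times a constant matrix.*

*Proof:* The first assertion follows from Lemmas 3.1 and 3.2. It implies $f\in L^2_{loc}$ and $\lambda\in H^{-1}_{loc}$.

Write $B_r=B_r(x_0)$ and $N=N_D(y^*(x_0))$. Choose $\varrho<1/12$ such that $B_{3\varrho}\Subset\Omega$ and $N_D(y^*(x))\subset N$ on $B_{3\varrho}$. Let $\tilde\lambda=\chi\lambda$, where $0\le\chi\in C_c^\infty(B_{3\varrho})$ and $\chi=1$ on $B_{2\varrho}$. In $B_{2\varrho}$,
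$$y^*=-\Gamma*\tilde\lambda+g,\qquad \mathcal Ag=f,\qquad g\in H^4_{loc}\subset C^2 .$$
It therefore suffices to bound $P=E*|\tilde\lambda|$ near $x_0$. We may assume $x_0\in\operatorname{supp}\lambda$.

Let $G_r$ be the Green function of $-\Delta$ on $B_r(0)$ with pole at $0$, extended by zero and normalized to have integral one. Then $G_r\in L^2$, and $G_r*(-\Delta y^*)(x)$ is a positive multiple of $y^*(x)$ minus the mean of $y^*$ over $\partial B_r(x)$. For $|\lambda|$-a.e. $x$, the function $\nu(x)\cdot y^*$ attains its maximum at $x$. Hence
$$\nu(x)\cdot(G_r*K*\tilde\lambda)(x)\le C\qquad\text{for }|\lambda|\text{-a.e. }x\in B_\varrho\text{ and all }r<\varrho/2.\tag{3.2}$$

*Case (b) with $n=3$.* Here $\nu$ is constant, and $\nu\cdot K\nu\ge cE$ by (2.1). Since $P$ is lower semicontinuous, (3.2) gives $P\le C$ on $B_\varrho\cap\operatorname{supp}\lambda$. For $x\in B_{\varrho/2}$, let $x'$ be a nearest point of $\operatorname{supp}\tilde\lambda$. Then $x'\in B_\varrho$, and $|x'-z|\le2|x-z|$ for all $z\in\operatorname{supp}\tilde\lambda$. Thus $P(x)\le2P(x')\le2C$.

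*Cases (a) and (c).* In case (c), change the variable $x$ linearly at the outset so that the quadratic form is $|\xi|^2$. In both cases $K=E\bar Q+O(1)$. Since $D$ has interior points, there is a vector $e$ with $e\cdot\nu\ge1$ for all unit vectors $\nu\in N$.

Put $V=E*\tilde\lambda-C_1\bar Q^{-1}e\in H^1_{loc}$ and $V_r=G_r*V\in C^1$. For large $C_1$, (3.2) gives $\nu\cdot\bar QV_r\le0$ at $|\lambda|$-a.e. point of $B_\varrho$. Let $\Phi(v)=(1+v\cdot\bar Qv)^{1/2}$ and $0\le\zeta\in C_c^\infty(B_\varrho)$. Testing $-\Delta V=\tilde\lambda$ with $\zeta\,\Phi'(V_r)=\zeta\,\bar QV_r/\Phi(V_r)$ yields
$$\int\nabla V:\nabla\big(\zeta\,\Phi'(V_r)\big)\le0 .$$
As $r\to0$, $\Phi'(V_r)$ converges weakly to $\Phi'(V)$ in $H^1_{loc}$. Convexity of $\Phi$ then gives $\int\nabla\Phi(V)\cdot\nabla\zeta\le0$. So $\Phi(V)$ is subharmonic, and $V$ is locally bounded in $B_\varrho$. Finally, $P\le e\cdot(E*\tilde\lambda)$ there. □

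## 4. Homogeneous Solutions

In this section $n=3$, and $\Lambda$ is strongly elliptic without lower order terms.

### 4.1. Reduction to the Sphere.

Let $M_1,M_2\in\mathbb R^l$ be linearly independent. A *profile* for $(\Lambda,M_1,M_2)$ is a function $Y\in C^1\cap H^2_{loc}(\mathbb R^3,\mathbb R^l)$, homogeneous of degree $\kappa$, such that
$$\mathcal AY+M_1\lambda_1+M_2\lambda_2=0,\qquad M_j\cdot Y\le0,\qquad M_j\cdot Y=0\ \text{ on }\operatorname{supp}\lambda_j,\tag{4.1}$$
with nonzero Radon measures $\lambda_1,\lambda_2\ge0$. By Lemma 3.2, applied to a wedge, profiles lie in $H^3_{loc}$.

For a finite measure $\mu$ on $S^2$ define
$$\hat\mu(\xi)=\int_{S^2}|\omega\cdot\xi|^{1-\kappa}\,d\mu(\omega).$$
This function lies in $L^1(S^2)$ because $\kappa<2$.

**Lemma 4.1.** *Let $\mu_1,\mu_2\ge0$ be nonzero finite measures on $S^2$, and let*
$$Y(x)=\int_{S^2}|x\cdot\xi|^\kappa\,Q(\xi)\big(M_1\hat\mu_1(\xi)+M_2\hat\mu_2(\xi)\big)\,d\xi.\tag{4.2}$$
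*Suppose that, for $j=1,2$, $M_j\cdot Y\le0$ on $S^2$ with equality on $\operatorname{supp}\mu_j$. Then $Y$ is a profile, and*
$$\int\phi\,d\lambda_j=8\pi^2\kappa(\kappa-1)\int_{S^2}\int_{\mathbb R}\phi(t\omega)|t|^{\kappa-2}\,dt\,d\mu_j(\omega).\tag{4.3}$$

*Proof:* Since $\kappa>3/2$, the functions $|x\cdot\xi|^\kappa$ are locally in $C^1\cap H^2$, uniformly in $\xi$. Hence so is $Y$.

For a vector-valued test function $\phi$ we have $\mathcal R(\mathcal A\phi)=Q(\xi)^{-1}\partial_s^4\mathcal R\phi$. Two integrations by parts in $s$ give
$$\int Y\cdot\mathcal A\phi\,dx=\kappa(\kappa-1)\sum_j\int_{S^2}\hat\mu_j(\xi)\int_{\mathbb R}|s|^{\kappa-2}\,M_j\cdot\partial_s^2\mathcal R\phi\,ds\,d\xi .$$
By (2.2) and the substitution $s=t\,\omega\cdot\xi$,
$$\int_{\mathbb R}\phi(t\omega)|t|^{\kappa-2}dt=-\frac1{8\pi^2}\int_{S^2}|\omega\cdot\xi|^{1-\kappa}\int_{\mathbb R}|s|^{\kappa-2}\,\partial_s^2\mathcal R\phi\,ds\,d\xi .$$
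All these integrals converge absolutely. This proves the equation in (4.1). The other relations hold because $Y$ is even and homogeneous. □

*Remark 4.1.* Let $\Lambda$ be block diagonal, and let $S$ multiply each block of components by a positive weight. If $Y$ is a profile for $(\Lambda,M_1,M_2)$, then $S^{-1}Y$ is a profile for $(\Lambda S,SM_1,SM_2)$. The system $\Lambda S$ is strongly elliptic, and it is uncoupled if $\Lambda$ is. We use this to adjust the angle between $M_1$ and $M_2$.

### 4.2. Eleven Uncoupled Equations.

For $e\in S^2$ and $0<\varepsilon<1$, consider the positive definite quadratic form
$$a_e(\xi)=c_\varepsilon\big(|\xi|^2-(1-\varepsilon^2)(e\cdot\xi)^2\big),$$
where $c_\varepsilon>0$ is chosen so that $\beta_e=a_e^{-2}$ has integral one over $S^2$. Put
$$P_e\mu(x)=\int_{S^2}|x\cdot\xi|^\kappa\,\hat\mu\,\beta_e\,d\xi,\qquad I_e\mu=\int_{S^2}\hat\mu\,\beta_e\,d\xi,$$
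and write $I_e(\omega)$ when $\mu$ is the unit mass at $\omega$.

The map $\omega\mapsto|\omega\cdot\xi|^{1-\kappa}$ is continuous into $L^1(S^2)$. So both operators have continuous kernels, and $P_e\mu\in C(S^2)$ and $I_e\mu$ depend continuously on a probability measure $\mu$ in the weak-$*$ topology. Also, $I_e\mu\ge1$ for probability measures.

**Lemma 4.2.** *There is $C=C(\kappa)$ such that, for all probability measures $\mu$ and all $x,\omega\in S^2$,*
$$\big|P_e\mu(x)-(I_e\mu)\,|x\cdot e|^\kappa\big|\le C\varepsilon^{2-\kappa},\tag{4.4}$$
$$\big(|\omega\cdot e|+C\varepsilon\big)^{1-\kappa}\le I_e(\omega)\le C/|\omega\cdot e|.\tag{4.5}$$

*Proof:* Let $d(\xi)$ be the distance from $\xi$ to $\{\pm e\}$. Then $\beta_e\le C\varepsilon^2(\varepsilon+d)^{-4}$, so $\int d\,\beta_e\le C\varepsilon$. Jensen's inequality gives the lower bound in (4.5).

The set $\{d\le r,\ |\omega\cdot\xi|\le s\}$ has area at most $Cr\min(r,s)$. Hence $\int_{d\le r}|\omega\cdot\xi|^{1-\kappa}d\xi\le Cr^{3-\kappa}$. Summation over the dyadic radii $r=2^i\varepsilon$ yields
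$$\int_{S^2}d(\xi)\,\beta_e(\xi)\,|\omega\cdot\xi|^{1-\kappa}d\xi\le C\varepsilon^{2-\kappa}\sum_{i\ge0}2^{-i\kappa}.\tag{4.6}$$
Since $\big||x\cdot\xi|^\kappa-|x\cdot e|^\kappa\big|\le2d(\xi)$, this proves (4.4).

Finally let $t=|\omega\cdot e|$. Where $d\le t/2$ we have $|\omega\cdot\xi|\ge t/2$. Elsewhere $1\le2d/t$, and (4.6) applies. This gives the upper bound in (4.5). □

**Proposition 4.3.** *For every $\theta\in(0,\pi)$ there are an uncoupled system of eleven equations and vectors $M_1,M_2$ at angle $\theta$ which admit a profile.*

*Proof:* Let $T$ exchange $x_1$ and $x_2$. Let $e_1,\dots,e_4$ be the vectors $(2,\pm1,\pm1)/\sqrt6$, with $e_1=(2,1,1)/\sqrt6$. Put $e_{k+4}=Te_k$ for $k\le4$, and let $e_9,e_{10},e_{11}$ be the three coordinate vectors in their usual order. Take
$$\Lambda_0(\xi)=\operatorname{diag}\big(a_{e_1}(\xi),\dots,a_{e_{11}}(\xi)\big),$$
and abbreviate $P_k=P_{e_k}$, $I_k=I_{e_k}$. We shall fix a small parameter $\delta>0$ first and $\varepsilon$ afterwards. The constants $c,C$ depend on $\kappa$ only.

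*Step 1: the limiting shape.* Put
$$\Psi(x)=\sum_{k=1}^4|x\cdot e_k|^\kappa,\qquad\Sigma=\{(\pm1,0,\pm1)/\sqrt2\},\qquad d_\Sigma=\operatorname{dist}(\cdot,\Sigma).$$
The function $\Psi$ is positive on $S^2$, even in each coordinate, and strictly convex in $x_2$. Near $\Sigma$ it is smooth with $\partial_2^2\Psi>0$. Moreover, $\Psi(x_1,0,x_3)$ is a positive multiple of $H_1(x_1,x_3)$. Lemma 2.1 therefore gives $a,b>0$ with
$$\Psi-a|x_1|^\kappa-b|x_3|^\kappa\ge c\,d_\Sigma^2\quad\text{on }S^2,$$
and the left side vanishes on $\Sigma$.

Choose $\tilde a,\tilde b\in\mathbb R$ so that the $x_1$- and $x_3$-derivatives of $\Psi\circ T-\tilde a|x_1|^\kappa-\tilde b|x_3|^\kappa$ vanish on $\Sigma$. Its $x_2$-derivative vanishes there by evenness, and its value by Euler's relation. This function is of class $C^{1,\kappa-1}$, so it is $O(d_\Sigma^\kappa)$ on $S^2$.

Put $a_\delta=a-\delta\tilde a$, $b_\delta=b-\delta\tilde b$ and
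$$F_0=\Psi-\delta\,\Psi\circ T,\qquad Z_0=a_\delta|x_1|^\kappa+b_\delta|x_3|^\kappa .$$
For small $\delta$ we have $a_\delta,b_\delta>0$, and on $S^2$ we have $F_0>0$ and $F_0-Z_0\ge c\,d_\Sigma^2-C\delta\,d_\Sigma^\kappa$. With $r=(2C\delta/c)^{1/(2-\kappa)}$ it follows that
$$Z_0/F_0=1\ \text{ on }\Sigma,\qquad Z_0/F_0<1\ \text{ on }S^2\cap\{d_\Sigma\ge r\}.\tag{4.7}$$

*Step 2: the amplitude.* Let $\mathcal P$ be the set of probability measures on $S^2\cap\{d_\Sigma\le r\}$ that are invariant under all sign changes of the coordinates. It is nonempty, convex and weak-$*$ compact. For $\mu\in\mathcal P$ put $\mu_1=\mu$, and let $\mu_2$ be the image of $\mu$ under $T$. By symmetry, the eight numbers
$$I_k(\delta\mu_2-\mu_1)\quad(1\le k\le4),\qquad I_k(\delta\mu_1-\mu_2)\quad(5\le k\le8)$$
have a common value $q(\mu)$.

On $\Sigma$ we have $|\omega\cdot e_1|\ge1/\sqrt{12}$. So for $r\le1/8$, (4.5) gives $I_1\mu_1\le C$. On the other hand, half of the mass of $\mu_2$ lies within distance $r$ of the points $\pm(0,1,-1)/\sqrt2$, which are orthogonal to $e_1$. If $C\varepsilon\le r$, then (4.5) gives
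$$q(\mu)\ge\frac\delta2(2r)^{1-\kappa}-C=c\,\delta^{\frac{3-2\kappa}{2-\kappa}}-C.$$
The exponent is negative because $\kappa>3/2$. We fix $\delta$ so small that $q(\mu)\ge1$ for all $\mu\in\mathcal P$ and all small $\varepsilon$.

*Step 3: a fixed point.* Define
$$F_\mu=\frac1{q(\mu)}\Big(\sum_{k=1}^4P_k(\delta\mu_2-\mu_1)-\delta\sum_{k=5}^8P_k(\delta\mu_1-\mu_2)\Big),$$
$$Z_\mu=a_\delta\frac{P_9\mu_1}{I_9\mu_1}+b_\delta\frac{P_{11}(\mu_1+\mu_2)}{I_{11}(\mu_1+\mu_2)} .$$
All denominators are at least one. By (4.4), $F_\mu\to F_0$ and $Z_\mu\to Z_0$ as $\varepsilon\to0$, uniformly on $S^2$ and uniformly in $\mu\in\mathcal P$. By (4.7) we can fix $\varepsilon$ so that, for every $\mu\in\mathcal P$, the function $F_\mu$ is positive on $S^2$ and all maximum points of $Z_\mu/F_\mu$ lie in $\{d_\Sigma<r\}$.

The set of maximum points is invariant under sign changes. Hence
$$\mathcal T(\mu)=\Big\{\mu'\in\mathcal P:\ \int\frac{Z_\mu}{F_\mu}\,d\mu'=\max_{S^2}\frac{Z_\mu}{F_\mu}\Big\}$$
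is nonempty and convex. The graph of $\mathcal T$ is closed, since $\mu\mapsto Z_\mu/F_\mu\in C(S^2)$ is continuous. By the Kakutani–Fan–Glicksberg theorem [9], a set-valued self-map with these properties of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point.

Take $\mu\in\mathcal T(\mu)$ and put $\vartheta=1/\max(Z_\mu/F_\mu)>0$. Then
$$F_\mu-\vartheta Z_\mu\ge0\ \text{ on }S^2,\quad\text{with equality on }\operatorname{supp}\mu.\tag{4.8}$$

*Step 4: the constraints.* Define $s,s'>0$ by
$$s^2=\frac{q(\mu)\vartheta a_\delta}{I_9\mu_1},\qquad s'^2=\frac{q(\mu)\vartheta b_\delta}{I_{11}(\mu_1+\mu_2)},$$
and put
$$M_1=(-1,-1,-1,-1,\ \delta,\delta,\delta,\delta,\ s,0,s'),\qquad M_2=(\delta,\delta,\delta,\delta,\ -1,-1,-1,-1,\ 0,s,s').$$
The function (4.2) has components $Y_k=P_k(M_{1k}\mu_1+M_{2k}\mu_2)$. Therefore
$$M_1\cdot Y=-q(\mu)\,(F_\mu-\vartheta Z_\mu),\qquad M_2\cdot Y(x)=M_1\cdot Y(Tx).$$
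By (4.8) and Lemma 4.1, $Y$ is a profile.

Finally apply Remark 4.1. A large weight on the first component makes the angle between $SM_1$ and $SM_2$ tend to $\pi$. A large weight on the last makes it tend to $0$. By continuity, the angle $\theta$ is attained. □

### 4.3. A System with Four Components.

If coupling is allowed, fewer components suffice, and the multipliers can be placed on two circular cones. This gives the extra smoothness needed for a bounded target.

**Proposition 4.4.** *For every $\theta\in(0,\pi)$ there are a strongly elliptic system with $l=4$ and vectors $M_1,M_2$ at angle $\theta$ which admit a profile $Y\in W^{3,\infty}_{loc}(\mathbb R^3\setminus\{0\})$.*

*Proof:* Write $\rho=(x_1^2+x_2^2)^{1/2}$, $z=x_3$, $\xi=(\xi',\xi_3)$ and $\tau=\kappa-3/2$. On $S^2$ we use the variable $\zeta=\xi_3^2-|\xi'|^2\in[-1,1]$.

Let $X$ be the space of continuous $\kappa$-homogeneous functions $w(\rho,z)$, even in $z$, with $w(1,\cdot)\in C^2[1/2,3]$. Its norm is $\sup_{S^2}|w|+\|w(1,\cdot)\|_{C^2[1/2,3]}$. The mean of $|x\cdot\xi|^\kappa$ over a level set of $\zeta$ is
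$$\Theta_\zeta(x)=\tfrac12H_2\Big(\sqrt{\tfrac{1-\zeta}2}\,\rho,\ \sqrt{\tfrac{1+\zeta}2}\,z\Big).$$
The map $\zeta\mapsto\Theta_\zeta$ is continuous from $[-1,1]$ into $X$. The functions $\Theta_{-1},\Theta_0,\Theta_1$ are positive multiples of $\rho^\kappa$, $H_2(\rho,z)$ and $|z|^\kappa$.

*Step 1: the measures.* Let $\sigma_1=1$ and $\sigma_2=2$. Let $\mu_j^0$ be a positive multiple of arc length on the circle $S^2\cap\{z=\sigma_j\rho\}$. Up to a constant factor,
$$\hat\mu_j^0(\xi)=|\xi'|^{1-\kappa}\,g\Big(\frac{\sigma_j|\xi_3|}{|\xi'|}-1\Big),\qquad g(d)=\int_0^2\frac{|v+d|^{1-\kappa}}{\sqrt{v(2-v)}}\,dv .$$
The function $\hat\mu_j^0$ is bounded below by a positive constant, and it is continuous on $S^2$ except where $\sigma_j|\xi_3|=|\xi'|$. Rescaling $v$ by $|d|$ shows that
$$\lim_{d\to0^\pm}|d|^\tau g(d)=\int_0^\infty\frac{|v\pm1|^{1-\kappa}}{\sqrt{2v}}\,dv\in(0,\infty).$$
The last integral converges because $3/2<\kappa<2$.

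Let $g_j(\zeta)\,d\zeta$ be the image of $\hat\mu^0_j\,d\xi$ under $\xi\mapsto\zeta$. Both densities are integrable, and $g_1/g_2$ is bounded near $\zeta=\pm1$. At $\zeta=0$ the density $g_2$ is continuous and positive, while $|\zeta|^\tau g_1(\zeta)$ has positive one-sided limits $c_\pm$. We take
$$\mu_1=\varepsilon^{1+\tau}\mu_1^0,\qquad\mu_2=\varepsilon\mu_2^0 .$$

*Step 2: the system.* Let $J_0$ be the rotation of $\mathbb R^2$ by a right angle, and let $R=\operatorname{diag}(1,2)$. Let $\Lambda_0(\xi)$ have the three diagonal blocks
$$R\big(\varepsilon|\xi|^2I+(\xi_3^2-|\xi'|^2)J_0\big)R,\qquad a_3=c_3(\xi_3^2+\varepsilon^2|\xi'|^2),\qquad a_4=c_4(|\xi'|^2+\varepsilon^2\xi_3^2).$$
This system is strongly elliptic. Choose $c_3,c_4>0$, depending on $\varepsilon$, so that $\varepsilon a_k^{-2}g_2\,d\zeta$ is a probability measure for $k=3,4$.

The functions $\xi_3^{-4}$ and $|\xi'|^{-4}$ are not integrable on $S^2$. So, as $\varepsilon\to0$, $\varepsilon a_3^{-2}$ and $\varepsilon a_4^{-2}$ tend to zero locally uniformly away from $\zeta=-1$ and $\zeta=1$, respectively. The two probability measures therefore tend to the unit masses at these points, and the total masses of $\varepsilon^{1+\tau}a_k^{-2}g_1\,d\zeta$ tend to zero.

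On $S^2$ the first block of $Q$ equals $\varepsilon^{-2}R^{-1}b(\zeta/\varepsilon)R^{-1}$, where
$$b(t)=\frac{(I-tJ_0)R^{-2}(I+tJ_0)}{(1+t^2)^2}.$$
The matrix $b(t)$ is symmetric positive definite and of size $O((1+t^2)^{-1})$. Its off-diagonal entries are odd in $t$, and
$$b_{11}-b_{22}=\frac34\,\frac{1-t^2}{(1+t^2)^2}$$
has integral zero over each half-line.

Substituting $\zeta=\varepsilon t$, we see that the matrix measures $\varepsilon^{\tau-1}b(\zeta/\varepsilon)g_1\,d\zeta$ and $\varepsilon^{-1}b(\zeta/\varepsilon)g_2\,d\zeta$ concentrate at $\zeta=0$. Their limiting masses are
$$B_1=\int_{\mathbb R}b(t)\,c_{\operatorname{sgn}t}\,|t|^{-\tau}dt,\qquad B_2=g_2(0)\int_{\mathbb R}b(t)\,dt .$$
The matrix $B_2$ is a positive multiple of $I$, and we normalize $\mu_2^0$ so that $B_2=I$. The positive definite matrix $B_1$ is not a multiple of $I$, because
$$\int_0^\infty\frac{(1-t^2)\,t^{-\tau}}{(1+t^2)^2}\,dt=\int_0^\infty\frac{(1-t^2)(t^{-\tau}-1)}{(1+t^2)^2}\,dt>0 .$$

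*Step 3: the constraints.* Take $v_1\ne0$ that is not an eigenvector of $B_1$. There is $v\in\mathbb R^2$ with $v_1\cdot v<0<B_1v_1\cdot v$. Put $v_2=v-B_1v_1$. If $v$ is short enough, then $v_1,v_2$ are independent and
$$B_1v_1+B_2v_2=v,\qquad v_1\cdot v<0,\qquad v_2\cdot v<0.\tag{4.9}$$
By taking $v_1$ close to an eigenvector and $v$ short, we also make the angle between $Rv_1$ and $Rv_2$ larger than $\theta$.

Put $M_j=(Rv_j,s_j,s_j')$, define $Y$ by (4.2), and let $w_j^\varepsilon=M_j\cdot Y$. This is a quadratic polynomial in $\mathbf s=(s_1,s_2,s_1',s_2')$ with coefficients in $X$. By Step 2, these coefficients converge in $X$ to those of
$$w_j^0=(v_j\cdot v)\,\Theta_0+s_js_2\,\Theta_{-1}+s_j's_2'\,\Theta_1 .$$
By (4.9) and Lemma 2.1, there is $\mathbf s^0$ with positive entries for which $w_j^0\le0$, $w_j^0$ vanishes exactly where $|z|=\sigma_j\rho$, and $\partial_z^2w_j^0(1,\sigma_j)<0$.

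Consider the four equations
$$w_j^\varepsilon(1,\sigma_j)=\partial_zw_j^\varepsilon(1,\sigma_j)=0,\qquad j=1,2.$$
For $\varepsilon=0$ they hold at $\mathbf s^0$, with an invertible Jacobian. Indeed, $(s_1,s_2)\mapsto(s_1s_2,s_2^2)$ is a local diffeomorphism for $s_2>0$, and $1$ and $z^\kappa$ have a nonzero Wronskian. The implicit function theorem gives solutions $\mathbf s^\varepsilon\to\mathbf s^0$.

For these parameters and small $\varepsilon$, convergence in $C^2$ gives $w_j^\varepsilon\le0$ in a fixed conical neighborhood of $|z|=\sigma_j\rho$. Uniform convergence gives $w_j^\varepsilon<0$ on the rest of $S^2$. So $Y$ is a profile by Lemma 4.1.

The angle $\theta$ is reached by Remark 4.1. A large weight on the first block gives an angle larger than $\theta$, and a large weight on the third component gives an angle close to $0$.

*Step 4: third derivatives.* By (4.3), $\mathcal AY=0$ off the two double cones, so $Y$ is smooth there. Near a point $x\neq0$ of a cone, write $Y=\rho^\kappa\phi(\sigma)$ with $\sigma=z/\rho$. Then $\phi\in H^3_{loc}$, and (4.1) becomes a fourth order linear system of ordinary differential equations. Its coefficients are smooth, its leading coefficient $Q(-\sigma,0,1)^{-1}$ is invertible, and its right side is a point mass. Hence $\phi''''$ is a measure, and $\phi'''$ is locally bounded. □

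## 5. Unbounded Optimal Controls

We now turn the profiles into solutions of Problem 1.1.

**Theorem 5.1.** *Let $n=3$, $x_0\in\Omega$, $\alpha>0$ and $\kappa\in(3/2,2)$. Let $D\subset\mathbb R^l$ be a polyhedron that has interior points, contains $0$, and has a corner.*

*(i) If $l\ge4$, there are a strongly elliptic system with constant coefficients and no lower order terms, and a target $y_d\in L^\infty(\Omega,\mathbb R^l)$, such that $u^*$ coincides near $x_0$ with a nonzero function that is homogeneous of degree $\kappa-2$ in $x-x_0$.*

*(ii) If $l\ge11$, the same conclusion holds with a target $y_d\in L^2(\Omega,\mathbb R^l)$ and a system that is uncoupled in a suitable orthonormal basis of $\mathbb R^l$.*

*In both cases $y_d$ is of class $C^1$ near $x_0$, and $u^*$ is not in $L^p$ on any neighborhood of $x_0$ when $p\ge3/(2-\kappa)$.*

*Proof:* Assume $x_0=0$. Let $z_0$ be a relative interior point of a face of $D$ of codimension two. Exactly two facets meet there. If $M_1,M_2$ are their outer normals, then $D$ lies in the wedge
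$$\{z:\ M_j\cdot(z-z_0)\le0,\ j=1,2\}$$
and coincides with it near $z_0$.

Apply Proposition 4.4 in case (i) and Proposition 4.3 in case (ii), with $\theta$ the angle between these normals. If more components are needed, append Laplace equations, with zero entries in the profile and in the normals. After an orthogonal transformation of $\mathbb R^l$ and a rescaling of $\lambda_1,\lambda_2$, we obtain a profile $Y$ for $(\Lambda,M_1,M_2)$.

Choose $\eta,\chi\in C_c^\infty(\Omega)$ with values in $[0,1]$, such that $\eta=1$ near $0$ and $\chi=1$ on $\operatorname{supp}\eta$. For small $t>0$, the state
$$\bar y=\chi z_0+t\eta Y$$
is feasible. On $\operatorname{supp}\eta$ it lies in the wedge and close to $z_0$. Elsewhere it lies on the segment from $0$ to $z_0$. Define
$$y_d=\bar y+\alpha\mathcal A(\chi z_0)+\alpha t\big(\mathcal A(\eta Y)-\eta\mathcal AY\big).$$
The last term vanishes near $0$ and contains derivatives of $Y$ of order at most three. So $y_d\in L^2$ by Lemma 3.2, and $y_d\in L^\infty$ in case (i) by Proposition 4.4. Near $0$ we have $y_d=z_0+tY\in C^1$.

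By (4.1),
$$\alpha\mathcal A\bar y+\bar y-y_d=-\alpha t\eta\,(M_1\lambda_1+M_2\lambda_2),$$
and every term has compact support in $\Omega$. For each feasible $y\in W$, convexity gives
$$J(y,\Lambda y)-J(\bar y,\Lambda\bar y)\ge-\alpha t\sum_{j=1}^2\int\eta\,M_j\cdot(y-\bar y)\,d\lambda_j\ge0,$$
because $M_j\cdot\bar y=M_j\cdot z_0\ge M_j\cdot y$ on the support of $\eta\lambda_j$. Thus $y^*=\bar y$.

Near $0$ the control $u^*=t\Lambda Y$ is homogeneous of degree $\kappa-2$. It is nonzero, since $\Lambda^*\Lambda Y=-M_1\lambda_1-M_2\lambda_2\ne0$. Integration in polar coordinates gives the last assertion. □

Letting $\kappa$ decrease to $3/2$ and using Theorem 3.3, we obtain the announced dichotomy.

**Corollary 5.2.** *Let $l\ge4$, and fix $\Omega$, $\alpha$ and $D$.*

*1. If $n=2$ or $D$ has no corner, then $u^*\in L^\infty_{loc}(\Omega)$ for all systems of Section 2.1 and all $y_d\in L^2$.*

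*2. If $n=3$ and $D$ has a corner, then $u^*\in L^p_{loc}(\Omega)$ holds for all such systems and targets if and only if $p\le6$. The threshold is the same if only bounded targets are admitted.*

*Remark 5.1.* If $0$ is interior to $D$, the examples satisfy the Slater condition. The adjoint state equals $\alpha u^*$, so it has the same singularity as the control. The optimal state is not in $W^{2,p}$ near $x_0$ for $p\ge3/(2-\kappa)$. Hence the regularity stated in [12, Remark 3.2] does not extend to $n=3$ and $l\ge4$.

*Remark 5.2.* For $n=3$ and $l\in\{2,3\}$, Theorem 3.3 gives $u^*\in L^6_{loc}$, and boundedness in its cases (b) and (c). Whether $u^*$ can be unbounded in the remaining case is left open.

## Appendix

*Proof of Lemma 3.2.* Fix a cutoff function $\eta$ and a unit vector $e$. For small $h>0$ put
$$D_{\pm h}y=\frac{y(\cdot\pm he)-y}h,\qquad D_h^2y=\frac{y(\cdot+he)+y(\cdot-he)-2y}{h^2}.$$
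Since $y$ takes values in $D$, we have $\nu\cdot D_h^2y\le0$ at $|\lambda|$-a.e. point of $\operatorname{supp}\eta$. Hence
$$\langle\mathcal Ay,-\eta^2D_h^2y\rangle\le\langle f,-\eta^2D_h^2y\rangle.\tag{A.1}$$

Let $v=\eta y$ and $X_h=\|D_hv\|_{H^2}$. Then $\eta D_h^2y=D_h^2v-r_h$, where
$$r_h=D_h\eta\,D_hy+D_{-h}\eta\,D_{-h}y+y\,D_h^2\eta .$$
From $\eta D_{\pm h}y=D_{\pm h}v-y(\cdot\pm he)D_{\pm h}\eta$ we get $\|\eta r_h\|_{H^2}\le C(1+X_h)$. We also have $\|D_h^2v\|_{H^1}\le CX_h$. So the right side of (A.1) is at most $C(1+X_h)$.

Next, $\mathcal Ay\in H^{-2}_{loc}$ and $\eta\mathcal Ay-\mathcal Av\in H^{-1}$. The left side of (A.1) is therefore at least
$$\langle\mathcal Av,-D_h^2v\rangle-C(1+X_h)=\|\Lambda_0(\partial)D_hv\|^2-C(1+X_h).$$
Ellipticity, Plancherel's theorem and Poincaré's inequality give $\|\Lambda_0(\partial)D_hv\|^2\ge cX_h^2$. Thus $X_h$ is bounded independently of $h$, and $\eta y\in H^3$. □

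## References

[1] S. C. Brenner, *Finite element methods for elliptic distributed optimal control problems with pointwise state constraints*, arXiv:2008.08141.

[2] L. A. Caffarelli and A. Friedman, *The obstacle problem for the biharmonic operator*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 6 (1979), 151–184.

[3] E. Casas, *Control of an elliptic problem with pointwise state constraints*, SIAM J. Control Optim. 24 (1986), 1309–1318.

[4] E. Casas, M. Mateos and B. Vexler, *New regularity results and improved error estimates for optimal control problems with state constraints*, ESAIM Control Optim. Calc. Var. 20 (2014), 803–822.

[5] E. De Giorgi, *Un esempio di estremali discontinue per un problema variazionale di tipo ellittico*, Boll. Un. Mat. Ital. (4) 1 (1968), 135–137.

[6] J. Frehse, *Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung*, Abh. Math. Sem. Univ. Hamburg 36 (1971), 140–149.

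[7] J. Frehse, *On the regularity of the solution of the biharmonic variational inequality*, Manuscripta Math. 9 (1973), 91–103.

[8] M. Fuchs, *Ein Regularitätssatz für ein lineares System von Variationsungleichungen mit einer Halbraumnebenbedingung*, Z. Anal. Anwendungen 5 (1986), 47–57.

[9] I. L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc. 3 (1952), 170–174.

[10] O. Hanner, *On the uniform convexity of $L^p$ and $l^p$*, Ark. Mat. 3 (1956), 239–244.

[11] F. John, *Plane Waves and Spherical Means Applied to Partial Differential Equations*, Interscience, 1955.

[12] K. Kunisch, K. Liang and X. Lu, *Optimal control for the elliptic system with polygonal state constraints*, SFB-Report 2009-039, Graz, 2009.
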